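# A Mean-Square Proof of Truthfulness for Empirical Peer Shadowing

Claude

*Autonomous unpublished manuscript*

Crowdsourcing platforms often pay for answers that they cannot verify. Empirical peer shadowing [Witkowski and Parkes 2013] makes honest answers strictly optimal, although workers report only a binary signal and hold private, subjective priors. However, its analysis goes through a concentration inequality, and so it needs many tasks and a known lower bound on how far a signal moves beliefs. In this paper, we give a self-contained proof in three displayed equations, showing that the expected gain from honesty is a positive multiple of a sum of mean squares. The proof uses no lemmas and no estimates. It also gives more: the unchanged mechanism is strictly truthful with two tasks, without a belief change bound, and even when task states are correlated.

## 1. INTRODUCTION

We consider a requester with $n$ tasks, called *worlds*, each observed by at least two agents. To pay an agent, the Empirical Peer Shadowing Mechanism computes the frequency of high reports in the other worlds and shifts it in the direction of her own report. The result is scored as a forecast of the report of a peer in her world. The main theorem of Witkowski and Parkes [2013, Theorem 5.4] says that truthful reporting is a strict equilibrium once $n$ exceeds an explicit threshold. When signals are known to move beliefs by at least $0.05$, for example, they require 1351 other worlds.

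Our main result is a short proof that one other world is enough. The difference between an agent's two possible payments is linear in the empirical frequency, so there is no need to ask whether this frequency is accurate. The only question is whether she is more likely to agree with an agent in her own world than with an agent in another world. The difference between these two probabilities is half of a mean square.

Section 2 sets out the model and Section 3 the scoring rule. Section 4 describes the mechanism, gives the proof, and recovers the original theorem. Section 5 concludes.

### Related Work

Witkowski and Parkes [2013] split their proof according to whether the empirical frequency is close to the signal prior. They bound the gain from honesty in the first case, and bound the loss in the second by minimizing over posteriors. They then weigh the two cases with Hoeffding's inequality. The argument uses two technical lemmas, a lemma on quadratic loss, and an ordering of prior and posteriors imported from Witkowski and Parkes [2012a]. We keep one step, the difference of squares in their Case 1, and need none of the rest.

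Dasgupta and Ghosh [2013] introduce the idea of rewarding agreement within a task and subtracting agreement across tasks. Shnayder et al. [2016] greatly simplify the analysis of that mechanism, starting from positively correlated signals on independent tasks. Radanovic et al. [2016] develop the idea for agents who each answer a single task. These papers concern other mechanisms, but the insight that a few tasks can suffice belongs to this line of work. It is also known that shadowing from a given prior is affinely equivalent to paying for agreement and subtracting the prior probability of the report; see Frongillo and Witkowski [2017] and Faltings and Radanovic [2017].

Kamble et al. [2015] write agreement probabilities as second moments over the hidden state, as we do. They apply the Cauchy–Schwarz inequality to obtain a different mechanism, which is truthful for a large number of tasks.

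Closest to our argument is the work of Chen et al. [2024]. They show that rewarding agreement with one agent and penalizing agreement with another is truthful whenever, for each signal, the first agreement is the more likely. They call this condition *uniform dominance*, and note that such payments can be averaged. In their terms, our equation (3) identifies the incentives of empirical shadowing with those of such an average, and (4) verifies uniform dominance. Once the identification is made, one could finish by combining their result with the posterior ordering lemma and the independence of worlds. Equation (4), a textbook symmetrization, makes all three unnecessary.

The ingredients are thus familiar, and our contribution is the direct proof that they yield. We know of no earlier published proof of the theorem that avoids concentration.

## 2. MODEL

The model is that of Witkowski and Parkes [2013]. Each of $n\ge2$ worlds has a hidden state and at least two agents. Agent $i$ belongs to one world and privately observes a signal $S_i\in\{0,1\}$.

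Agent $i$ believes that the states of the worlds are independent draws from a distribution on a finite set. She also believes that, given the states, the signals are independent, and that an agent in a world with state $t$ observes $s$ with probability $q_i(s\mid t)$. The state set, the distribution and $q_i$ form her *belief type*. Types may differ between agents and are unknown to the mechanism. We write $\Pr_i$ and $E_i$ for probability and expectation under her type.

*Definition 2.1 (Admissibility).* A belief type is *admissible* if:

- it has at least two states, all of positive probability;
- different states $t$ have different values of $q_i(1\mid t)$; and
- all of these values lie strictly between 0 and 1.

*Definition 2.2 (Incentive Compatibility).* Suppose that every agent other than $i$ reports truthfully. Let $\Delta_i(s)$ be agent $i$'s expected payment for reporting $s$ minus her expected payment for reporting $1-s$, both conditional on $S_i=s$. A mechanism is *strictly ex post subjective incentive compatible* if $\Delta_i(s)>0$ for every agent $i$, every admissible type and both signals $s$.

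This is the solution concept of Witkowski and Parkes [2012b], written out for binary reports. It covers randomized deviations, since lying with probability $\lambda$ costs $\lambda\Delta_i(s)$.

## 3. PRELIMINARIES

The *quadratic scoring rule* gives a forecast $y\in\mathbb R$ of an outcome $\omega\in\{0,1\}$ the score

$$R_q(y,\omega)=1-(\omega-y)^2. \tag{1}$$

This is $2y-y^2$ when $\omega=1$ and $1-y^2$ when $\omega=0$. We use nothing about the rule except this formula.

## 4. THE EMPIRICAL PEER SHADOWING MECHANISM

### 4.1. Mechanism

Fix a parameter $d>0$. For each agent $i$, fix a peer $j\ne i$ in her world, and a set $N$ containing one agent from each of the other $n-1$ worlds. (If these choices are made at random, independently of signals and reports, condition on them throughout.)

1. Each agent $i$ privately submits a report $x_i\in\{0,1\}$.
2. The empirical frequency for agent $i$ is $\hat p=\frac1{n-1}\sum_{k\in N}x_k$.
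3. Agent $i$ is paid $R_q(\hat p+d,x_j)$ if $x_i=1$, and $R_q(\hat p-d,x_j)$ if $x_i=0$.

### 4.2. Analysis

**THEOREM 4.1.** *For every $n\ge2$ and every $d>0$, empirical peer shadowing is strictly ex post subjective incentive compatible.*

PROOF. Fix an agent $i$ and a signal $s$, and let the others be truthful. By (1), reporting 1 instead of 0 changes her payment by

$$(S_j-\hat p+d)^2-(S_j-\hat p-d)^2=4d\,(S_j-\hat p)=\frac{4d}{n-1}\sum_{k\in N}(S_j-S_k). \tag{2}$$

For reporting 0 instead of 1, the summands become $(1-S_j)-(1-S_k)$. Taking expectations given $S_i=s$, we obtain for either value of $s$

$$\Delta_i(s)=\frac{4d}{n-1}\sum_{k\in N}\frac{\Pr_i(S_i=S_j=s)-\Pr_i(S_i=S_k=s)}{\Pr_i(S_i=s)}, \tag{3}$$

where the denominator is positive by admissibility.

Fix $k\in N$. Let $T$ be the state of the world of $i$ and $j$, and $T'$ the state of the world of $k$. Put $Q=q_i(s\mid T)$ and $Q'=q_i(s\mid T')$. Signals are independent given the states, so the numerator in (3) is

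$$E_i[Q^2]-E_i[QQ']=\tfrac12\,E_i\big[(Q-Q')^2\big], \tag{4}$$

where the equality holds because $Q$ and $Q'$ have the same distribution. By admissibility, $T\ne T'$ has positive probability and implies $Q\ne Q'$. Hence (4) is positive, and so is $\Delta_i(s)$. □

To state the original theorem, write $p_i(s)=\Pr_i(S_i=s)$ and $p_i(s\mid s)=\Pr_i(S_j=s\mid S_i=s)$. A *belief change bound* is a number $b>0$ with $p_i(s\mid s)-p_i(s)\ge b$ for all $i$ and $s$.

**COROLLARY 4.2** [Witkowski and Parkes 2013, Theorem 5.4]. *Let $b$ be a belief change bound and let $0<\epsilon<b$. Strict ex post subjective incentive compatibility holds whenever*

$$n\ge\frac1{2\epsilon^2}\ln\left(\frac{2\big(1+2(b-\sqrt b)-\epsilon\big)}{b-\epsilon}\right)+2 .$$

PROOF. The argument of the logarithm equals $2+2(1-\sqrt b)^2/(b-\epsilon)>1$. Thus $n\ge2$, and Theorem 4.1 applies. □

The proof also gives the exact size of the incentive. Since $S_i$ and $S_k$ are independent, (3) reads

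$$\Delta_i(s)=4d\,\big(p_i(s\mid s)-p_i(s)\big).$$

This does not depend on $n$, and it is at least $4db$ under a belief change bound $b$.

*Example:* Witkowski and Parkes consider two states, with probabilities $0.3$ and $0.7$, in which signal 1 has probability $0.1$ and $0.8$, respectively. Here $p_i(1)=0.59$, and (4) equals $0.3\cdot0.7\cdot(0.8-0.1)^2=0.1029$. Honesty therefore gains $4d\cdot0.1029/0.59\approx0.70\,d$ after signal 1, and $4d\cdot0.1029/0.41\approx1.00\,d$ after signal 0. These gains are the same with one other world as with a thousand.

The proof of Theorem 4.1 used the independence of the states only to see that two states can differ. It therefore also covers an agent whose signal changes her beliefs about other worlds. For such an agent, $\hat p$ need not concentrate around the signal prior, or even be an unbiased estimate of it given her signal.

**COROLLARY 4.3.** *Keep the model of Section 2, but let the states have any joint distribution under which each has agent $i$'s state distribution as its marginal. Then $\Delta_i(s)\ge0$ for both signals. The inequality is strict if and only if, with positive probability, some other world is in a different state from hers.*

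PROOF. Equations (2)–(4) hold as before. They express $\Delta_i(s)$ as a sum of nonnegative terms, and the term for $k$ vanishes exactly when $T=T'$ almost surely. □

## 5. CONCLUSION

We have derived the truthfulness of empirical peer shadowing from a difference of squares and a mean square. The mechanism does not have to learn the prior accurately. A single report from another world already gives the same expected incentive as exact knowledge of the agent's signal prior. This answers the question of Witkowski and Parkes about tightening the sample bound and removing $\epsilon$ from it: the right condition is $n\ge2$, which is also the least $n$ for which the mechanism is defined.

The argument relies on signals being binary in the step from (2) to (3), and we make no claim for larger signal sets.
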